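# Survey, Repair, Audit: The Minimax Cost of Top-$K$ Identification over Compositional Arms Saturates at $K=d$

Claude

*Autonomous unpublished manuscript*

## Abstract

Process-level verification in test-time scaling can be modeled as top-$K$ identification over compositional arms. Each reasoning path is an average of step features in $\mathbb R^d$, and only steps can be queried. The GICA paper bounds the number of verifier calls under an alignment assumption. We show that this assumption forces all step features to be collinear. We remove it, remove the dependence on the smallest gap between any two paths, and determine the worst-case cost of the problem.

Let $Q\ge d$ bound either the number of paths or the number of distinct steps. With noise level $R$ and a known lower bound $\Delta$ on the boundary gap, the minimax number of calls at moderate confidence is

$$(2+o(1))\,\frac{R^2d}{\Delta^2}\Big(\sqrt{\log (Q/d)}+\sqrt{\log\min\{K,d\}}\Big)^2$$

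for every $K$, provided $\log Q=o(d)$ and $\Delta$ is small. Thus arbitrarily many paths cost no more than single steps, even in the leading constant, and the cost stops growing at $K=d$. When the gap is unknown, we attain the optimal order up to an iterated logarithm.

## 1 Introduction

A language model can improve its answers by sampling many reasoning paths and letting a verifier choose among them. Scoring every step is expensive, so one wants to find the best $K$ of $M$ paths from few step-level scores. The GICA paper (Anonymous) formulates this task as a linear bandit with compositional arms. Its Theorem 3.8 bounds the number of calls by

$$\widetilde O\Big(\frac d{\rho^\dagger}\Big(\frac1{(\Delta^\Pi_{\min})^2}+\frac1{\Delta_{\mathcal C}^2}\Big)\Big),$$

with norm and noise parameters suppressed. Here $\Delta_{\mathcal C}$ is the gap at rank $K$, $\Delta_{\min}^\Pi$ is the smallest gap between any two paths, and $\rho^\dagger$ is an assumed alignment between steps and path differences.

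The appeal of this bound is that it involves neither $M$ nor $K$. However, a positive $\rho^\dagger$ exists only for one-dimensional instances (Proposition 3.2). For general instances, an optimal fixed design and a union bound give about $8R^2d\log(Q/\delta)/\Delta_{\mathcal C}^2$ calls. Adaptive methods improve on this worst-case rate for directly queryable arms, when either $K=1$ or the arms are unstructured. They work by eliminating arms. With compositional arms, exponentially many paths may share the same steps, and discarding most paths need not remove a single step.

We keep all paths and correct their step estimates instead. The paper makes three contributions. (i) We replace GICA's theorem by a bound that needs no alignment, no distinct utilities and no norm bounds, and that allows exact identification (Theorem 3.9). (ii) We give algorithms attaining the constant displayed in the abstract for every $K$ and $M$. For large $K$, they need accurate estimates of at most $d$ paths. (iii) We prove a matching lower bound for all adaptive algorithms (Theorem 3.10). The upper bounds are for new algorithms, not for GICA's sampling rule.

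## 2 Related Works

Two bodies of work are relevant: pure exploration in linear bandits, and sharp bounds for search with noisy queries.

### 2.1 Linear Stochastic Bandits and Top-$K$ Selection

In this subsection $R=1$. For $d$ unstructured arms, Median Elimination finds an $\epsilon$-best arm with $O(d\log(1/\delta)/\epsilon^2)$ samples (Even-Dar et al., 2002). Kalyanakrishnan and Stone (2010) obtain $O(d\log(K/\delta)/\epsilon^2)$ for the top $K$. Réda et al. (2021) analyze gap-index algorithms for linear top-$K$ identification.

Compositional arms are a case of transductive linear bandits. There, Fiez et al. (2019) and Katz-Samuels et al. (2020) give instance-dependent best-arm bounds that pay a union bound or a Gaussian width.

The closest work is Maiti, Xu and Jamieson (2026). They show that fixed designs need $\Omega(d\log d/\epsilon^2)$ samples to find an $\epsilon$-best arm, while adaptivity achieves $O(d\log(Q/(d\delta))/\epsilon^2)$ for $Q\ge d$ arms. Their algorithm treats $K=1$ and directly queryable arms. We extend that rate to arbitrary families of paths and all $K$, and find the exact constant.

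### 2.2 Sharp Constants, Noisy Queries and Compression

Hassidim et al. (2020) find the best constant attainable by elimination algorithms for an unstructured best arm. The shape $(\sqrt{\log Q}+\sqrt{\log K})^2$ is familiar from non-adaptive support recovery (Butucea et al., 2018). Kenyon and King (1994) show that noisy evaluation of a $k$-DNF costs a factor $\log k$, whatever the number of terms. This is a Boolean analogue of our bound for small $K$.

We borrow three techniques. The survey uses Fedorov's exchange argument, as analyzed by Madan et al. (2019). The algorithm for large $K$ uses the perceptron bound (Novikoff, 1962), together with the fact that a mistake-driven learner run in a fixed order compresses a labeling to its mistakes (Floyd and Warmuth, 1995). Lemma A.4 adapts the randomized revelation argument of Gu, Li and Xu (2025), which refines Feige et al. (1994).

## 3 Methods

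We state the model, describe the algorithms, and then give their guarantees. Deferred proofs are in Appendix A.

### 3.1 Problem Formulation: Top-$K$ Identification over Compositional Arms

Each step $s$ has a known feature $x_s\in\mathbb R^d$, and $N$ is the number of distinct features. There are $M>K$ paths $\pi_1,\dots,\pi_M$. The feature $g(\pi)$ of a path is the average of its step features, and its utility is $\mu(\pi)=g(\pi)^\top\theta^\star$. A call to step $s_t$ returns $y_t=x_{s_t}^\top\theta^\star+\eta_t$.

**Assumption 3.1** (Noise). Given the past, the algorithm's random choices so far, and $s_t$, the noise satisfies $\mathbb E e^{\lambda\eta_t}\le e^{\lambda^2R^2/2}$ for all real $\lambda$.

The GICA paper makes the same noise assumption. We do not use its alignment assumption, for the following reason.

**Proposition 3.2** (Alignment forces rank one). *Suppose, as in Assumption 3.2 of the GICA paper, that for some $\rho^\dagger>0$,*

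$$\langle v,x_s\rangle_{A^{-1}}^2\ge\rho^\dagger\|v\|_{A^{-1}}^2\|x_s\|_{A^{-1}}^2$$

*for all $A\succeq\lambda I$, all steps $s$, and all differences $v$ of path features. If some such $v$ is nonzero, then all step features are collinear.*

*Proof.* If $v$ and $x_s$ were linearly independent, some invertible $B$ would map them to $e_1$ and $e_2$. For large $t$, the matrix $A=t(B^\top B)^{-1}$ satisfies $A\succeq\lambda I$ and $\langle v,x_s\rangle_{A^{-1}}=0$, a contradiction. $\square$

Let $\mu_{(j)}$ be the $j$-th largest utility, $P_K^\star$ a top-$K$ set, and $\Delta_{\mathcal C}=\mu_{(K)}-\mu_{(K+1)}$. Throughout, $\delta\in(0,1/2]$ and $Q$ is an integer with $Q\ge\max\{d,\min\{M,N\}\}$. Put

$$H=\log\frac Qd+\log\min\{K,d\},\qquad \bar H=\min\{d,H\},\qquad \Delta_0=\frac R{\sqrt{\log(ed)}}.$$

**Definition 3.3** ($\epsilon$-separated set). A set $P$ of paths is $\epsilon$-separated if $\mu(\pi)\ge\mu(\pi')-\epsilon$ for all $\pi\in P$ and $\pi'\notin P$.

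An $\epsilon$-separated set of size $K$ is $\epsilon$-optimal in the sense of the GICA paper. It equals $P_K^\star$ when $\Delta_{\mathcal C}>\epsilon$.

### 3.2 The Survey–Repair–Audit Framework

The *atoms* $z_i$ are the distinct step features if $N\le M$, and the path features otherwise. There are at most $Q$ atoms, and $g(\pi)=\sum_iw_{\pi,i}z_i$ for a known probability vector $w_\pi$.

By Carathéodory's theorem, each atom is a convex combination of at most $d+1$ step features. We retain only these steps, at most $2dQ$ in total, and work in their span.

#### 3.2.1 Survey Rule

A *survey at precision $\sigma$* chooses $d-1+\lceil dR^2/\sigma^2\rceil$ steps, with repetition, to maximize the determinant of $V=\sum x x^\top$. A local maximum under single exchanges suffices. The survey queries these steps and computes the least-squares estimate $\widehat\theta$.

**Lemma 3.4** (Survey accuracy). *Every $z$ in the convex hull of the retained steps satisfies $\|z\|_{V^{-1}}\le\sigma/R$, and $z^\top(\widehat\theta-\theta^\star)$ is $\sigma$-sub-Gaussian. Moreover, for $t\ge0$,*

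$$\mathbb P\big(\|\widehat\theta-\theta^\star\|_V^2>8R^2(2d+t)\big)\le e^{-t}.$$

Let $\mathcal G$ be the event that $|x_s^\top(\widehat\theta-\theta^\star)|\le B:=\sigma\sqrt{2\log(12dQ/\delta)}$ for every retained step. A union bound gives $\mathbb P(\mathcal G^c)\le\delta/3$.

#### 3.2.2 Repair and Audit Rules

Let $z$ be a convex combination of retained steps. A *probe* of $z$ draws

$$m=\lceil R^2/\sigma^2+2\log(12dQ/\delta)\rceil$$

steps independently from that combination and queries them. It returns $z^\top\widehat\theta+\frac1m\sum_t(y_t-x_{s_t}^\top\widehat\theta)$. Probes are used in two ways.

- A **repair** of $\pi$ draws $i\sim w_\pi$ and probes $z_i$.
- An **audit** of $\pi$ of size $r$ averages $r$ probes of $g(\pi)$.

The running estimate $\widehat\mu_i$ is the average of $z_i^\top\widehat\theta$ and all probes of $z_i$ made by repairs. Audits do not change it. We set $\widehat\mu(\pi)=\sum_iw_{\pi,i}\widehat\mu_i$.

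The next two lemmas hold for any adaptive sequence of repairs and audits. Neither involves $M$.

**Lemma 3.5** (A fixed path stays accurate). *Fix a path $\pi$ and a sign before the survey, and let $u\ge\sqrt2$. The probability that $\mathcal G$ holds and $\pm(\widehat\mu(\pi)-\mu(\pi))>u\sigma$ at some time is at most $e^{1-u^2/2}$.*

**Lemma 3.6** (Few repairs meet a large error). *Let $h\ge\sqrt{2\log4}$. Call a repair of $\pi$ bad if $\mathcal G$ holds and $|\widehat\mu(\pi)-\mu(\pi)|\ge(h+1)\sigma$ just before it. The expected number of bad repairs is at most $2Qe^{-h^2/2}$.*

#### 3.2.3 Selection Rule for Small $K$

The first algorithm repairs the empirical leader repeatedly and audits it occasionally.

**Algorithm 1.** The inputs are $\epsilon>0$, $\delta$, and an integer $r\ge1$. Set

$$u=\sqrt{2\log\frac{24K}\delta},\quad h=\sqrt{2\log\frac{6rQ}{d\delta}},\quad \sigma=\frac{\epsilon}{u+h+1+2u/\sqrt r},\quad \ell=\Big\lceil\frac d{rK}\Big\rceil.$$

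1. Run a survey at precision $\sigma$ and set $P=\emptyset$.
2. Repeat at most $2K$ times, stopping when $|P|=K$:
   - For $\ell$ rounds, choose $\pi\notin P$ maximizing $\widehat\mu(\pi)$, record $(\pi,\widehat\mu(\pi))$, and repair $\pi$.
   - Choose one of these $\ell$ records $(\pi,v)$ uniformly at random, and audit $\pi$ with size $r$.
   - Add $\pi$ to $P$ if the audit is at least $v-(h+1+u/\sqrt r)\sigma$.
3. Return $P$, completed arbitrarily if $|P|<K$.

**Proposition 3.7.** *Algorithm 1 returns an $\epsilon$-separated set with probability at least $1-\delta$. Its number of calls never exceeds*

$$d\Big(1+\frac{R^2}{\sigma^2}\Big)+\Big(\frac{2d}r+2K(r+1)\Big)m.\tag{1}$$

#### 3.2.4 Selection Rule for Large $K$

When $K$ is large, auditing every selected path is too expensive. The second algorithm learns a halfspace that separates $P_K^\star$ from the other paths. It uses the running estimates only to flag possible mistakes.

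**Algorithm 2.** The inputs are $\delta$ and a lower bound $\Delta$ on $\Delta_{\mathcal C}$. Set $\Lambda=\log(Q/\delta)$, $r=\lceil\Lambda^{1/3}\rceil$, $\gamma=(1-1/r)\Delta/2$, and

$$u=\sqrt{2\log\frac{24d}\delta},\quad h=\sqrt{2\log\frac{\Lambda Q}{d\delta}},\quad \sigma=\frac{2\gamma}{u+h+1},\quad D=\Big\lceil\frac{48rd}\Lambda\Big\rceil.$$

We use the convention $\operatorname{sign}(0)=1$.

1. Run a pilot survey at precision $\sigma\sqrt r$, with estimate $\theta_0$ and design matrix $V_0$. Put $A=r\sigma^2V_0/R^2$.
2. Run the main survey at precision $\sigma$. All probes and running estimates refer to this survey. Let $v$ be the $K$-th largest value of $g(\pi)^\top\widehat\theta$.
3. For each $c\in(\Delta/r)\mathbb Z$ with $|c-v|\le3\Delta$, set $\vartheta=\theta_0$ and scan $\pi_1,\dots,\pi_M$ in order:
   - At $\pi$, predict $\widehat y=\operatorname{sign}(g(\pi)^\top\vartheta-c)$. Raise an *alarm* if $\widehat y\,(\widehat\mu(\pi)-c)\le u\sigma-\gamma$.
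   - On an alarm, repair $\pi$, audit it with size $8$, and let $y=\operatorname{sign}(\text{audit}-c)$.
   - If $y\ne\widehat y$, set $\vartheta\leftarrow\vartheta+\gamma yA^{-1}g(\pi)$ and restart the scan.
   - Abandon $c$ as soon as it raises alarm number $2D+1$. If a scan finishes, keep the set of paths predicted positive as a candidate, provided it has size $K$.
4. While two distinct candidates $P,P'$ remain, audit one path of $P\setminus P'$ and one of $P'\setminus P$, each with size $8$. Discard the candidate with the smaller audit.
5. Return the remaining candidate, or an arbitrary $K$-set if there is none.

**Proposition 3.8.** *There is an absolute constant $\Lambda_0$ with the following property. If $\Lambda_0\le\Lambda\le d$ and $\Delta\le\min\{R,\Delta_{\mathcal C}\}$, then for every $K$ and $M$, Algorithm 2 returns $P_K^\star$ with probability at least $1-\delta$. Its number of calls never exceeds*

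$$\big(2+O(\Lambda^{-1/3})\big)\frac{R^2d}{\Delta^2}\Big(\sqrt{\log\frac Q{d\delta}}+\sqrt{\log\frac d\delta}\Big)^2.\tag{2}$$

### 3.3 Sample Complexity Analysis

The first theorem replaces Theorem 3.8 of the GICA paper. As there, the algorithm does not know the gap.

**Theorem 3.9** (Unknown gap). *Let $\epsilon\ge0$ and suppose $\Delta:=\min\{\Delta_0,\max\{\epsilon,\Delta_{\mathcal C}\}\}>0$. Under Assumption 3.1 alone, there is an algorithm that, with probability at least $1-\delta$, returns an $\epsilon$-separated set of size $K$ after*

$$O\Big(\frac{R^2d}{\Delta^2}\Big(\bar H+\log\frac1\delta+\log\log\frac{12\Delta_0}\Delta\Big)\Big)$$

*calls. The implied constant is absolute.*

To state optimality, let $\mathfrak N=\mathfrak N(d,Q,K,\Delta,\delta)$ be the least $n$ with the following property. For every collection of steps and paths in $\mathbb R^d$ with $\min\{M,N\}\le Q$, some algorithm returns $P_K^\star$ within $n$ calls with probability at least $1-\delta$, whenever $\Delta_{\mathcal C}\ge\Delta$ and Assumption 3.1 holds. The algorithm may know $\Delta$.

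**Theorem 3.10** (Minimax sample complexity). *Let $Q\ge d$, $K\ge1$ and $0<\Delta\le\Delta_0$.*

*(i) There are absolute constants $d_0,\delta_0$ such that, for $d\ge d_0$ and $\delta\le\delta_0$,*

$$\mathfrak N=\Theta\Big(\frac{R^2d}{\Delta^2}\Big(\bar H+\log\frac1\delta\Big)\Big).$$

*(ii) Along any sequence of parameters with $\delta\to0$, $\log(1/\delta)=o(H)$ and $\log Q=o(d)$,*

$$\mathfrak N=(2+o(1))\frac{R^2d}{\Delta^2}\Big(\sqrt{\log\frac Qd}+\sqrt{\log\min\{K,d\}}\Big)^2.\tag{3}$$

*Proof sketch.* Full proofs are in Appendices A.3 and A.4. The main survey dominates the cost, and its precision is about $\Delta/(u+h)$. By Lemma 3.6, taking $h\approx\sqrt{2\log(Q/d)}$ leaves only $o(d)$ bad repairs.

By Lemma 3.5, $u$ pays for a union bound over the paths that must stay accurate. In Algorithm 1 these are the $K$ optimal paths. In Algorithm 2 they are the at most $d$ mistakes of a noiseless perceptron, which are determined before the main survey.

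The lower bound hides good steps in orthogonal blocks. A small Gaussian background prevents the learner from detecting them by sampling a few directions heavily. $\square$

By part (i), Theorem 3.9 is optimal apart from its iterated logarithm. Part (i) also shows that order $d^2$ is necessary when $Q\ge de^d$. Hence no general bound can be both nearly linear in $d$ and free of $M$ and $N$.

## 4 Comparison with Earlier Bounds

The table lists worst-case bounds in units of $R^2/\Delta^2$. The last row is for the regime of Theorem 3.10(ii).

| Method | Scope | Calls |
|---|---|---|
| Fixed design and union bound | all paths, all $K$ | about $8d\log(Q/\delta)$ |
| Kalyanakrishnan and Stone (2010) | $d$ unstructured arms | $O(d\log(K/\delta))$ |
| Maiti et al. (2026) | one-step paths, $K=1$ | $O(d\log(Q/(d\delta)))$ |
| Theorem 3.10(i) | all paths, all $K$ | $\Theta(d(\bar H+\log(1/\delta)))$ |
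| Theorem 3.10(ii) | all paths, all $K$ | $(2+o(1))d\big(\sqrt{\log(Q/d)}+\sqrt{\log\min\{K,d\}}\big)^2$ |

Formula (3) improves on the union bound by a factor of at least $2-o(1)$ throughout its range. The factor is unbounded when $H=o(\log d)$. For example, with $O(d)$ steps and fixed $K$ and $\delta$, the cost falls from order $d\log d$ to order $d$, however many paths there are.

These are worst-case comparisons. Instance-dependent bounds can be smaller on favorable instances. We report no experiments.

## 5 Conclusion

Top-$K$ identification over compositional arms needs no alignment assumption. At moderate confidence, its minimax cost is given by (3). Building more paths from the same steps does not increase this worst-case cost, and neither does raising $K$ beyond $d$. We have not determined the exact constant when the gap is unknown, when $\log(1/\delta)$ is at least of order $H$, or when $\log Q$ is at least of order $d$.

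# A Theoretical Analysis

This appendix first proves the estimation lemmas and the correctness of both algorithms. It then derives the upper bounds and finally the lower bounds.

## A.1 Notation and Preliminaries

We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$. Besides Hoeffding's lemma and the maximal inequalities of Ville and Kolmogorov, we use the following facts.

**(F1) Nets.** The unit sphere of $\mathbb R^d$ has a subset $\mathcal V$ of size at most $5^d$ such that $\|x\|\le2\max_{v\in\mathcal V}v^\top x$ for all $x$.

**(F2) Gaussian quadratic forms** (Laurent and Massart, 2000, Lemma 1). For independent standard normals $G_i$, a nonzero vector $c\ge0$, and $t>0$,

$$\mathbb P\Big(\sum_ic_i(G_i^2-1)\ge2\|c\|_2\sqrt t+2\|c\|_\infty t\Big)\le e^{-t}.$$

**(F3) Relative deviations** (Boucheron et al., 2005, Theorem 5.1, with Sauer's lemma). Let $\widehat\Gamma$ be the empirical measure of $q$ independent samples from $\Gamma$, and consider a class of sets of VC dimension at most $\nu$. With probability at least $1/2$, every set $E$ in the class satisfies

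$$\Gamma(E)\le2\widehat\Gamma(E)+\varepsilon_q,\qquad \widehat\Gamma(E)\le2\Gamma(E)+\varepsilon_q,\qquad \varepsilon_q=\frac{4(\nu\log(2q+1)+\log16)}q.$$

For the sets $\{p\ge0\}$, where $p$ is a polynomial of degree at most two on $\mathbb R^k$, one may take $\nu=\binom{k+2}2$.

## A.2 Confidence Bounds and Correctness

### A.2.1 Proof of Lemma 3.4: Survey Accuracy

Let the design be $x_1,\dots,x_n$, and let $d'\le d$ be the dimension of the span. Since $n\ge d$, the matrix $V$ is invertible on the span. In the $V^{-1}$ inner product, exchanging $x_i$ for a step $x$ multiplies $\det V$ by

$$(1-\|x_i\|^2)(1+\|x\|^2)+\langle x_i,x\rangle^2\le1.$$

Sum over $i$, using $\sum_i\|x_i\|^2=d'$ and $\sum_i\langle x_i,x\rangle^2=\|x\|^2$. This gives

$$\|x\|_{V^{-1}}^2\le\frac{d'}{n-d'+1}\le\frac{\sigma^2}{R^2}.$$

Convexity extends the bound to the hull.

The design is fixed, so $z^\top(\widehat\theta-\theta^\star)=\sum_tz^\top V^{-1}x_t\,\eta_t$ is $R\|z\|_{V^{-1}}$-sub-Gaussian. Applying (F1) to $V^{1/2}(\widehat\theta-\theta^\star)$ bounds the probability in the lemma by $5^de^{-2d-t}\le e^{-t}$. $\square$

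### A.2.2 Proofs of Lemmas 3.5 and 3.6: Running Estimates

The first lemma shows that a probe is as accurate as the survey, even for an adaptively chosen target.

**Lemma A.1** (Probe accuracy). *On $\mathcal G$, the error of a probe is $\sigma$-sub-Gaussian given the past.*

*Proof.* The error is the average of the $m$ terms $\eta_t+(x_{s_t}-z)^\top(\theta^\star-\widehat\theta)$. Given the past, the second summand is centered and lies in an interval of length $2B$. By Hoeffding's lemma and Assumption 3.1, the average has variance proxy $(R^2+B^2)/m\le\sigma^2$. $\square$

For the analysis, set all probe errors to zero outside $\mathcal G$. This changes nothing on $\mathcal G$, which is determined by the survey. Let $n_i$ be the number of terms in the running estimate of atom $i$, and let $e_i$ be their average error divided by $\sigma$. The next lemma controls $e_i$ uniformly in time.

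**Lemma A.2** (Running averages). *For each sign, $x>0$ and $j\ge1$,*

$$\mathbb P(\text{at some time, } n_i\ge j\text{ and }\pm e_i\ge x)\le e^{-jx^2/2}.$$

*Proof.* By Lemmas 3.4 and A.1, $\exp(\pm xn_ie_i-n_ix^2/2)$ is a nonnegative supermartingale with initial mean at most one. On the stated event it reaches $e^{jx^2/2}$. Apply Ville's inequality. $\square$

*Proof of Lemma 3.5.* Let $Y_i$ be the supremum over time of $(\pm e_i)_+$. Lemma A.2 gives $\mathbb P(Y_i^2/2>t)\le e^{-t}$, and hence $\mathbb E(Y_i^2/2-t)_+\le e^{-t}$ for $t\ge0$.

The event in question implies $\sum_iw_{\pi,i}Y_i>u$. By Jensen's inequality, it then implies

$$\sum_iw_{\pi,i}\big(Y_i^2/2-(u^2/2-1)\big)_+\ge1.$$

Markov's inequality finishes the proof. $\square$

*Proof of Lemma 3.6.* Charge each repair $(|e_i|-h)_+$, where $i$ is the drawn atom and $e_i$ is evaluated before the probe. A bad repair has conditional expected charge $\sum_iw_{\pi,i}(|e_i|-h)_+\ge1$.

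Each pair $(i,n_i)$ is charged at most once, because a repair increments $n_i$. By Lemma A.2, the total expected charge is at most

$$Q\sum_{j\ge1}\int_h^\infty2e^{-jx^2/2}\,dx\le\frac{2Q}h\,\frac{e^{-h^2/2}}{1-e^{-h^2/2}}\le2Qe^{-h^2/2}.\qquad\square$$

### A.2.3 Proof of Proposition 3.7: Small $K$

There are at most $2K(\ell+r)$ probes, which gives (1).

Call an audited record bad if its repair was bad. By Lemma 3.6, the expected number of such records is at most $2Qe^{-h^2/2}/\ell\le K\delta/3$. Exclude $\mathcal G^c$, and exclude the following events on $\mathcal G$.

- More than $K$ audited records are bad. This has probability at most $\delta/3$.
- Some path of $P_K^\star$ is at some time underestimated by more than $u\sigma$. This has probability at most $Ke^{1-u^2/2}\le\delta/8$.
- Some audit errs by more than $u\sigma/\sqrt r$. This has probability at most $4Ke^{-u^2/2}=\delta/6$.

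The total excluded probability is below $\delta$. Otherwise, every audited record that is not bad is accepted, so $|P|$ reaches $K$.

Let $\pi$ be accepted with record $v$, and let $\pi'\in P_K^\star\setminus P$ at termination. The path $\pi'$ was available when $\pi$ was recorded, so $v\ge\mu(\pi')-u\sigma$. Acceptance gives

$$\mu(\pi)\ge v-(h+1+2u/\sqrt r)\sigma\ge\mu(\pi')-\epsilon.$$

Either $P=P_K^\star$, or the largest utility outside $P$ is attained in $P_K^\star\setminus P$. In both cases $P$ is $\epsilon$-separated. $\square$

### A.2.4 Proof of Proposition 3.8: Large $K$

We repeatedly use $(u+h+1)^2\ge2\Lambda$. It gives $\sigma^2\le2\gamma^2/\Lambda\le\Delta^2/(2\Lambda)$.

**Step 1: cost.** There are at most $6r+1$ thresholds, and hence at most $(6r+1)(18D+16)=O(d/r)$ probes. For $\Lambda_0$ large, both $D$ and the number of audits are at most $d$.

Since $R^2/\sigma^2\ge2\Lambda$, a probe costs $O(R^2/\sigma^2)$ calls. The total cost, including both surveys, is $(1+O(1/r))dR^2/\sigma^2$. Finally,

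$$u+h+1\le\sqrt{2\log(d/\delta)}+\sqrt{2\log(Q/(d\delta))}+O(\sqrt{\log\Lambda}),$$

which gives (2).

**Step 2: a good threshold.** Let $c^\circ$ be a point of $(\Delta/r)\mathbb Z$ nearest to $\mu_{(K)}-\Delta/2$. It does not depend on the data. Put $y(\pi)=1$ on $P_K^\star$ and $y(\pi)=-1$ elsewhere. Then

$$y(\pi)(\mu(\pi)-c^\circ)\ge\gamma\quad\text{for every path }\pi.\tag{4}$$

On $\mathcal G$ we have $|v-\mu_{(K)}|\le B\le2\Delta$, so the algorithm tries $c^\circ$.

**Step 3: the noiseless trajectory.** Start at $\vartheta=\theta_0$. Repeatedly take the first path in the fixed order that $\vartheta$ misclassifies at threshold $c^\circ$, and apply the update with its true label.

Lemma 3.4 gives $\|g(\pi)\|_{A^{-1}}\le1$. At a mistake, (4) gives $y(\pi)g(\pi)^\top(\theta^\star-\vartheta)\ge\gamma$. Each update therefore reduces $\|\vartheta-\theta^\star\|_A^2$ by at least $2\gamma^2-\gamma^2=\gamma^2$.

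Except with probability $e^{-d}\le\delta/Q$, Lemma 3.4 gives $\|\theta_0-\theta^\star\|_A^2\le24rd\sigma^2$. The trajectory then ends after at most $24rd\sigma^2/\gamma^2\le D$ updates, with every path classified correctly.

Call the paths used in these updates *witnesses*. They depend only on $\theta^\star$ and the pilot, so they are fixed before the main survey.

**Step 4: exceptional events.** Condition on a pilot satisfying the bound above. Exclude $\mathcal G^c$, and exclude the following events on $\mathcal G$.

- Some witness at some time has error exceeding $u\sigma$ in absolute value. By Lemma 3.5, this has probability at most $2De^{1-u^2/2}\le\delta/4$.
- There are more than $D$ bad repairs. By Lemma 3.6, this has probability at most $2d\delta/(\Lambda D)\le\delta/24$.
- Some audit errs by at least $\gamma$. This has probability at most $2de^{-4\gamma^2/\sigma^2}\le2de^{-2\Lambda}\le2\delta/Q$.

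Since $Q\ge d\ge\Lambda_0$, the total excluded probability, including the pilot, is below $\delta$.

**Step 5: the algorithm follows the trajectory.** At threshold $c^\circ$, every audit returns the true label, by (4). Suppose a scan starts at a point of the noiseless trajectory.

The paths before the next witness are classified correctly, so they cause no update. At the witness, $\widehat y(\mu(\pi)-c^\circ)\le-\gamma$. Its estimation error is at most $u\sigma$, so it raises an alarm and causes the prescribed update. By induction, the algorithm follows the trajectory unless it abandons $c^\circ$.

An alarm at a correctly classified path requires an error of at least $2\gamma-u\sigma=(h+1)\sigma$, so its repair is bad. There are thus at most $D$ such alarms, and at most $D$ alarms that cause updates. The threshold is not abandoned, and it produces the candidate $P_K^\star$.

In any comparison in line 4, the path from $P_K^\star$ exceeds its opponent by at least $\Delta\ge2\gamma$. Hence $P_K^\star$ is never discarded. $\square$

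## A.3 Proofs of Theorems 3.9 and 3.10: Upper Bounds

The following lemma supplies the two subroutines needed when the gap is unknown.

**Lemma A.3** (Subroutines). *Let $0<\epsilon\le\Delta_0$. With $O(R^2d(\bar H+\log(1/\delta))/\epsilon^2)$ calls and failure probability at most $\delta$, one can do either of the following:*

*(a) find an $\epsilon$-separated set of size $K$, or one of size $K+1$;*

*(b) estimate the utilities of any given $K+1$ paths within $\epsilon$.*

*Proof.* If $H\ge d$, the norm bound in Lemma 3.4 lets one survey of this size estimate all utilities within $\epsilon/2$. If $K\ge d$, then $H=\log Q$, and a union bound over atoms does the same. In both cases (a) and (b) follow.

Otherwise $K+1\le d$ and $\bar H=H$. For (b), use a survey and a union bound over the $K+1$ paths. For (a), use Algorithm 1 with $r=1$. Its cost (1) has the required order because $R^2/\epsilon^2\ge\log(ed)$, so that

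$$\log(12dQ/\delta)=O\big(R^2(H+\log(1/\delta))/\epsilon^2\big).\tag{5}$$

This proves the lemma. $\square$

*Proof of Theorem 3.9.* In phase $j\ge1$, use accuracy $\epsilon_j=2^{-j}\Delta_0$ and failure probability $\delta/(4j^2)$ in each subroutine. Find an $\epsilon_j$-separated set $U$ of size $K+1$, and estimate its utilities within $\epsilon_j$. Remove the path $\pi_0$ with the lowest estimate, leaving $P$. Stop and return $P$ if either

- $2\epsilon_j\le\epsilon$, or
- every estimate in $P$ exceeds that of $\pi_0$ by more than $3\epsilon_j$.

With probability at least $1-\delta$, all subroutines succeed. Then $P$ is always $2\epsilon_j$-separated, which justifies the first rule. Under the second rule,

$$\min_{P}\mu>\mu(\pi_0)+\epsilon_j\ge\max_{U^c}\mu,$$

so $P=P_K^\star$.

If $\Delta_{\mathcal C}>5\epsilon_j$, then $U\supseteq P_K^\star$ and the second rule fires. The algorithm therefore stops by the first phase with $\epsilon_j\le\Delta/6$, whose index is at most $\log_2(12\Delta_0/\Delta)$. Summing the geometrically increasing costs proves the theorem. $\square$

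*Upper bounds in Theorem 3.10.* Part (i) is Lemma A.3(a) with $\epsilon=\Delta/2$. In part (ii), both $H$ and $d$ tend to infinity.

If $K\le d/H$, run Algorithm 1 with $\epsilon=(1-1/H)\Delta$ and $r=\lceil\sqrt H\rceil$. Then $u^2/2=\log K+o(H)$ and $h^2/2=\log(Q/d)+o(H)$. There are $o(d)$ probes, and by (5) each costs $O(R^2H/\Delta^2)$ calls. So (1) is at most the right side of (3).

If $K>d/H$, then $\log d=\log\min\{K,d\}+o(H)$. Proposition 3.8 gives the same bound. $\square$

## A.4 Proof of Theorem 3.10: Lower Bounds

Rescale so that $R=1$, and take standard Gaussian noise. By truncating the algorithm, we may assume it makes at most $n=\mathfrak N$ calls under every parameter.

We construct instances in $\mathbb R^{d-1}$ with a target size $K'\le K$, at most $Q-1$ one-step paths, and all means at most $3\Delta$. This suffices for the following reason. Add the step $e_d$ with mean $3\Delta$, and add $K-K'$ paths consisting of repetitions of that step. The new paths join the optimal set, the boundary gap is unchanged, and calls to $e_d$ can be simulated.

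### A.4.1 Reduction to One Block

Suppose the steps lie in $J$ identical orthogonal blocks. Let $\nu_0$ and $\nu_1$ be priors for the parameter of one block such that, for some number $c$:

- under $\nu_0$, all step means in the block are at most $c$;
- under $\nu_1$, one mean is at least $c+\Delta$ and all others are at most $c$.

For $S\subseteq[J]$, let $\mathbb P_S$ use independent block priors, with $\nu_1$ on $S$ and $\nu_0$ elsewhere. Let $n_j$ count the calls to block $j$. Let $L_j$ be the ratio of the marginal likelihoods of that block's observations under $\nu_1$ and $\nu_0$.

The priors are products, and the algorithm's choices contribute the same likelihood factor under every parameter. Hence $d\mathbb P_{S\cup\{j\}}/d\mathbb P_S=L_j$ on transcripts, for $j\notin S$.

Put $\beta=\delta\log(1/\delta)/K'$. The next lemma shows that a correct algorithm must drive most of these ratios below $\beta$.

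**Lemma A.4** (Block reduction). *Suppose $\delta\to0$ and $K'=o(J)$. If*

$$\mathbb P_S(L_j<\beta,\ n_j\le n_*)\to0\tag{6}$$

*uniformly over $|S|=K'-1$ and $j\notin S$, then $n\ge(1-o(1))Jn_*$.*

*Proof.* Let $\mathcal J=\{j:L_j\ge\beta\}$ and $p_j=(\beta/L_j)\mathbf 1\{j\in\mathcal J\}\in[0,1]$. Let $\widehat S$ be the set of blocks meeting the output.

If $|S'|=K'$, a correct output under $\mathbb P_{S'}$ has $\widehat S=S'$. The sum below vanishes in that case. It is always at most one, since it is bounded by the probability of exactly one success among independent coins with biases $p_j$. Thus

$$\delta\ge\mathbb E_{S'}\sum_{j\in S'\setminus\widehat S}p_j\prod_{i\in S'\setminus\{j\}}(1-p_i).$$

In the term indexed by $j$, change measure to $S=S'\setminus\{j\}$. Summing over $S'$ gives

$$\binom J{K'}\delta\ge\beta\sum_{|S|=K'-1}\mathbb E_S\Big[|\mathcal J\setminus(S\cup\widehat S)|\prod_{i\in S}(1-p_i)\Big].$$

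The bracket is at least $|\mathcal J|-2K'-J\sum_{i\in S}p_i$. For $i\in S$ we have $\mathbb E_Sp_i=\mathbb E_{S\setminus\{i\}}[L_ip_i]\le\beta$. Since $\binom J{K'}/\binom J{K'-1}\le J/K'$, some $S$ satisfies

$$\mathbb E_S|\mathcal J|\le2K'+JK'\beta+\frac{J\delta}{K'\beta}=o(J).$$

By (6), the expected number of blocks with $n_j>n_*$ under this $\mathbb P_S$ is $(1-o(1))J$. $\square$

One-dimensional blocks already give the dependence on $K$ and $\delta$.

**Lemma A.5** (Orthogonal steps). *If $d\to\infty$ and $\delta\to0$, then $n\ge(2-o(1))\,d\log(\min\{K,d\}/\delta)/\Delta^2$.*

*Proof.* Take $J=d-1$ coordinate steps and $K'=\min\{K,\lfloor d/\log d\rfloor\}$. Let $\nu_0$ and $\nu_1$ be point masses at $0$ and $\Delta$. Fix $\kappa\in(0,1)$ and put $n_*=2(1-\kappa)\log(1/\beta)/\Delta^2$.

For $j\notin S$, we have $\log L_j=\Delta Z_j-n_j\Delta^2/2$, where $Z_j$ is the sum of the noise in block $j$. The event in (6) implies $\Delta Z_j<-\kappa\log(1/\beta)$ within $n_*$ calls. By Kolmogorov's inequality, its probability is at most $2/(\kappa^2\log(1/\beta))\to0$.

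Finally, $\log(1/\beta)=(1-o(1))\log(\min\{K,d\}/\delta)$. Apply Lemma A.4 and let $\kappa\to0$. $\square$

### A.4.2 Blocks with a Gaussian Background

Work in the regime of Theorem 3.10(ii), and write $a=\log(Q/d)$. In this subsection, $a/H$ is bounded away from zero, and the block dimension $k$ satisfies $k/H\to\infty$ and $\log k=o(H)$. Fix $\kappa\in(0,1/10)$.

**Steps.** Draw $q=\lfloor Q/d\rfloor$ vectors $v_i$ from $\Gamma=\mathcal N(0,I_k/k)$. Since $\log q=o(k)$, Bernstein's inequality and a union bound show that, with probability tending to one,

$$|\langle v_i,v_j\rangle-\mathbf 1\{i=j\}|\le\kappa\quad\text{for all }i,j.$$

Fix a realization that also satisfies (F3) for quadratic inequalities. Here $\varepsilon_q=e^{-(1-o(1))a}$. These vectors are the steps of each block.

**Priors.** Put $\alpha=(1+6\kappa)\Delta$ and $\lambda=8H/(\kappa\Delta)^2$, so that $\alpha^2\lambda=O(H)$. Let $\xi\sim\mathcal N(0,I_k/\lambda)$. The event $\max_i|v_i^\top\xi|\le\kappa\Delta$ fails with probability at most $2qe^{-3H}\le2e^{-2H}$.

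Let $\nu_0$ be the law of $\xi$ conditioned on this event. Obtain $\nu_1$ by adding $\alpha v_i$, with $i$ uniform and independent. These priors meet the requirements of A.4.1 with $c=\kappa(\Delta+\alpha)$, because $(1-2\kappa)\alpha\ge(1+2\kappa)\Delta$.

Removing the conditioning in one block changes any probability by at most $2e^{-2H}$. The next lemma computes the likelihood ratio without the conditioning. Let $\mathbb P^0$ denote the law under which the chosen block has parameter $\xi$.

**Lemma A.6** (Likelihood ratio). *Stop at any stopping time bounded by $n$. Let $V$ be the design matrix of the block, $\Sigma=(\lambda I+V)^{-1}$, and*

$$f=\lambda\,\mathbb E^0[\xi\mid\text{transcript}],\qquad W=\lambda I-\lambda^2\Sigma.$$

*Shifting the block prior by $\alpha v$ has likelihood ratio*

$$L(v)=\exp\big(\alpha v^\top f-\alpha^2v^\top Wv/2\big).$$

*The matrix $W$ is nondecreasing in time, with $0\preceq W\preceq\lambda I$ and $\operatorname{tr}W\le(1+\kappa)n_j$. Moreover,*

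$$\mathbb E^0(\|f\|^2-\operatorname{tr}W)^2\le2k\lambda^2.\tag{7}$$

*Under the shifted prior, $\mathbb E\log L(v)=\mathbb E[\alpha^2v^\top Wv]/2$.*

*Proof.* The posterior of $\xi$ is $\mathcal N(f/\lambda,\Sigma)$. The likelihood ratio of the transcript is the posterior mean of the prior density ratio $\exp(\lambda\alpha v^\top\xi-\lambda\alpha^2\|v\|^2/2)$. This gives $L(v)$.

The matrix $\Sigma$ decreases as $V$ grows. An eigenvalue $t$ of $V$ corresponds to the eigenvalue $\lambda t/(\lambda+t)$ of $W$. These facts give the claims about $W$.

Next,

$$\|f\|^2-\operatorname{tr}W=\lambda^2\,\mathbb E^0\big[\|\xi\|^2-k/\lambda\mid\text{transcript}\big],$$

so (7) follows from Jensen's inequality.

Under the shifted prior, the posterior mean of the block parameter is $f/\lambda+\lambda\alpha\Sigma v$, and its expectation is $\alpha v$. Hence $\mathbb Ef=\alpha\,\mathbb E[Wv]$, which proves the last claim. $\square$

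Put $\zeta=2\alpha^2\lambda(\sqrt{H/k}+H/k)=O(H^{3/2}/\sqrt k)$. By (F2), every matrix $0\preceq W\preceq\lambda I$ satisfies

$$\Gamma\big\{v:\ \alpha^2v^\top Wv\ge\alpha^2\operatorname{tr}(W)/k+\zeta\big\}\le e^{-H}.\tag{8}$$

When $H$ is moderate, we use many blocks and show that ruling out a good step in any one of them is slow.

**Lemma A.7** (Many blocks). *If $a/H$ is bounded away from zero and $H\le d^{1/5}$, then the lower bound in (3) holds.*

*Proof.* Take

$$k=\lceil H^4\rceil,\qquad J=\lfloor(d-1)/k\rfloor,\qquad K'=\min\{K,\lceil d/H^5\rceil\}.$$

Then $K'=o(J)$, $Jk=(1-o(1))d$, and $\zeta\to0$. Put $b=\log(K'/\delta)$. We have $b\to\infty$, $b=\log\min\{K,d\}+o(H)$, and eventually $\beta=e^{-(1-o(1))b}\ge2e^{-2H}$. We verify (6) for

$$n_*=\frac{2k(1-\kappa)^2(\sqrt a+\sqrt b)^2}{(1+\kappa)\alpha^2}.$$

Fix $S$ and $j\notin S$. Let $\mathbb P^0$ and $\mathbb P^1$ be $\mathbb P_S$ and $\mathbb P_{S\cup\{j\}}$ with the conditioning removed in block $j$. Their likelihood ratio is $\bar L=q^{-1}\sum_iL(v_i)$.

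**Step 1: a lower bound on $\bar L$.** Put $\rho=\alpha\|f\|/\sqrt k$ and $\omega=\alpha^2\operatorname{tr}(W)/k$. By (7), the event $|\rho^2-\omega|\le1$ has $\mathbb P^0$-probability $1-O(H^2/k)$. Fix a transcript in this event.

For $v\sim\Gamma$, the variable $\alpha v^\top f$ has law $\mathcal N(0,\rho^2)$. So by (8), the set

$$E_x=\{v:\log L(v)\ge\rho x-\rho^2/2-1\}$$

has $\Gamma(E_x)\ge\bar\Phi(x)-e^{-H}$.

Let $x_0=(1-\kappa)\sqrt{2a}$. Both $e^{-H}$ and $\varepsilon_q$ are $o(\bar\Phi(x_0))$. Thus (F3) gives $\widehat\Gamma(E_x)\ge\bar\Phi(x)/4$ for all $x\le x_0$. Integrating these tail bounds, with $G$ standard normal, yields

$$\bar L\ge\frac14\,\mathbb E\big[e^{\rho G-\rho^2/2-1}\mathbf 1\{G\le x_0\}\big]=\frac{\Phi(x_0-\rho)}{4e}.$$

If also $n_j\le n_*$, then $\rho\le\sqrt\omega+1\le x_0+(1-\kappa)\sqrt{2b}+1$. Therefore

$$\bar L\ge\beta':=\frac{\bar\Phi((1-\kappa)\sqrt{2b}+1)}{4e}=e^{-((1-\kappa)^2+o(1))b},$$

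and $\beta/\beta'\to0$.

**Step 2: change of measure.** Let $F=\{L_j<\beta,\ n_j\le n_*\}$. Then $\mathbb P_{S\cup\{j\}}(F)\le\beta$, so $\mathbb P^1(F)\le2\beta$. Step 1 gives

$$\mathbb P_S(F)\le\mathbb P^0(F)+\beta\le O(H^2/k)+2\beta/\beta'+\beta\to0.$$

This proves (6). Lemma A.4 gives $n\ge(1-o(1))Jn_*$. Letting $\kappa\to0$ finishes the proof. $\square$

When $H$ is larger, the term in $K$ is negligible and one block suffices.

**Lemma A.8** (One block). *If $H>d^{1/5}$, then the lower bound in (3) holds.*

*Proof.* Here $\log d=o(H)$ and $a=(1-o(1))H$, so it suffices to show $n\ge(2-o(1))da/\Delta^2$. Take $K'=1$ and one block with $k=d-1$. Then $\zeta=o(a)$. Put

$$T=\alpha^2(1+\kappa)n/k+\zeta.$$

Let $\mathbb P^{(i)}$ be the law under the parameter $\xi+\alpha v_i$, without conditioning. Let $F_i$ be the event that the output is step $i$ or that the final matrix $W$ satisfies $\alpha^2v_i^\top Wv_i\ge T$.

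By (8) and (F3), at most $1+q(2e^{-H}+\varepsilon_q)=e^{o(a)}$ of these events occur in any run. Together with correctness, this gives

$$\bar p_0:=\frac1q\sum_i\mathbb P^0(F_i)\le e^{-(1-o(1))a},\qquad \bar p:=\frac1q\sum_i\mathbb P^{(i)}(F_i)\ge1-\delta-2e^{-2H}.$$

For each $i$, stop just before any call that would make $\alpha^2v_i^\top Wv_i\ge T$, or at the end if there is no such call. This is a stopping time because $W$ depends only on the chosen steps. Since $W$ is nondecreasing, $F_i$ is determined at this time.

By Lemma A.6, the Kullback–Leibler divergence of $\mathbb P^{(i)}$ from $\mathbb P^0$ on the stopped transcript is at most $T/2$. Data processing and joint convexity give

$$T/2\ge\bar p\log(1/\bar p_0)-\log2\ge(1-o(1))a.$$

Substitute the definition of $T$ and let $\kappa\to0$. $\square$

### A.4.3 Proof of the Minimax Lower Bounds

*Part (ii).* Every sequence of parameters has a subsequence of one of three kinds.

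- If $a=o(H)$, Lemma A.5 applies.
- If $a/H$ is bounded away from zero and $H\le d^{1/5}$, Lemma A.7 applies.
- If $H>d^{1/5}$, Lemma A.8 applies.

Each gives the lower bound in (3), so that bound holds along the whole sequence.

*Part (i).* If the lower bound failed, there would be a sequence with $d\to\infty$, $\delta\to0$, and

$$\varepsilon:=\frac{\mathfrak N\Delta^2}{d(\bar H+\log(1/\delta))}\to0.$$

Lemma A.5 then forces $\log(\min\{K,d\}/\delta)=o(\bar H)$. Hence $a\ge(1-o(1))\bar H$.

Choose $t\to0$ so slowly that $\varepsilon=o(t)$ and $\log(1/\delta)=o(t\bar H)$. Decrease $Q$ to $\lceil de^{t\bar H}\rceil$, which cannot increase $\mathfrak N$. The new parameters satisfy the hypotheses of part (ii). That part gives $\mathfrak N\ge dt\bar H/\Delta^2$ eventually, contradicting $\varepsilon=o(t)$. $\square$
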